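# Bayesian Vote Manipulation in Polynomial Time: The Power of Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Tang, Procaccia and Boutilier asked how a coalition should vote when it knows only a distribution over the other votes. Their method solves an NP-hard integer program. We show that when the $n$ sincere voters are independent, the problem is almost as easy as manipulation with complete information. For every positional scoring rule and any number $m$ of alternatives, a polynomial-time algorithm matches the success probability of the best strategy for $c$ manipulators, given a head start of $O(\log^4(nm/\varepsilon))$ times the range of the scores. This holds whenever that probability lies in $[\varepsilon,1-\varepsilon]$, and the voters' distributions are arbitrary. For Borda, the head start costs $O(\log^4(nm/\varepsilon))$ additional manipulators. Under the Small Set Expansion Hypothesis and standard complexity assumptions, some power of the logarithm is necessary, and without independence the coalition must essentially be doubled. The algorithm rests on a new Gaussian approximation theorem with no variance assumptions and polylogarithmic dependence on both the dimension and the inverse error.

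## 1 INTRODUCTION

Computational hardness has long been proposed as a defense against strategic voting. For scoring rules, it is a weak defense when the manipulators know every other vote. Coalitional manipulation of the Borda rule is NP-hard [2, 3], but a greedy algorithm achieves with $c+1$ votes whatever can be achieved with $c$ [4].

Real coalitions have beliefs about the other votes, and must choose one set of ballots that works in as many likely elections as possible. Lu *et al.* [1] formalized this as *Bayesian manipulation*. They proved that a balanced strategy is optimal for $k$-approval under impartial culture, and they handled general beliefs with a mixed-integer program over sampled profiles. They closed by asking for the complexity of manipulating a collection of profiles, and for tractable variants of the balanced strategy that respond to uncertainty. Behind both questions is a basic one: does uncertainty restore the computational barrier?

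We show that the answer depends on whether the voters are independent. If they are, then for Borda, plurality and many other scoring rules, an efficient algorithm with polylogarithmically many additional votes does as well as the optimal Bayesian strategy. The overhead does not depend on the coalition size. The algorithm uses only the means and covariances of the scores, and it balances the *threats* posed by the rivals instead of their scores. If the voters may be correlated, we give evidence that nothing efficient improves substantially on a trivial Borda strategy, which doubles the coalition and ignores its beliefs.

Gaussian scores would make the problem convex, so the main difficulty is to justify a Gaussian model. There may be more alternatives than voters, some scores may be nearly deterministic, and success probabilities of order $1/m$ are natural. We prove a limit theorem that covers all of these cases.

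## 2 BACKGROUND

### 2.1 VOTING RULES

A *positional scoring rule* on $m\ge3$ alternatives is given by $\alpha_1\ge\dots\ge\alpha_m$. Each vote awards $\alpha_k$ points to the alternative in position $k$, and the highest total wins. Except in Sec. 6, we normalize so that $\alpha_1=1$ and $\alpha_m=0$. Define

$$\omega_k=1-\alpha_k,\qquad \rho=\frac{m-1}{\omega_2+\dots+\omega_m}.$$

Thus $1/\rho$ is the average advantage that a vote gives to its top choice. We have $\rho=1$ for plurality, and $\rho\le2$ for Borda, for every convex score vector, and for $k$-approval with $k\le m/2$. Always $\rho\le m-1$.

### 2.2 MANIPULATION

With complete information, one additional manipulator suffices to approximate the optimum for Borda [4], and $m-2$ suffice for every scoring rule [5]. Keller *et al.* [6] approximate the winning margin instead.

The complexity results under uncertainty have been largely negative. Conitzer *et al.* [7] derive hardness under probabilistic information from hardness under complete information. Hazon *et al.* [8] show that evaluating a winning probability is #P-hard for common rules when $m$ is unbounded, even with independent voters. We know of no earlier polynomial-time algorithm that approaches the optimal Bayesian strategy for general independent voters and unbounded $m$.

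### 2.3 GAUSSIAN APPROXIMATION

Consider a sum of $n$ independent vectors in $[-1,1]^p$. Zaitsev [9] approximates it by a Gaussian with exponentially small error, after enlarging events by a distance polynomial in $p$. Recent work [10, 11, 12] establishes the $n^{-1/2}$ rate over rectangles, up to logarithms, for arbitrary correlations. If every coordinate of the sum has variance at least $\sigma^2$, the error is $O(\log^{3/2}(ep)/\sigma)$ [11, 12]. By treating low-variance coordinates separately, one can deduce error $\varepsilon$ after moving the faces by $\mathrm{polylog}(p/\varepsilon)/\varepsilon$. For $\varepsilon=1/m$, that would cost more than $m$ additional manipulators. Our Thm. 2 needs a shift that is only polylogarithmic in $1/\varepsilon$.

We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for Euclidean length, and $C,C_0,C_1,\dots$ for absolute constants. Vector inequalities are coordinatewise. We use the chain rule for relative entropy, the inequality $\mathbb E_\nu\varphi\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\varphi$, and five standard facts.

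**(F1)** Marginals and convolutions of log-concave functions are log-concave [13].

**(F2)** Let $\mu$ have a log-concave density with respect to $\gamma$, and let $\mathrm{KL}(\nu\|\mu)<\infty$. The coupling of $G_0\sim\nu$ and $G_1\sim\mu$ that minimizes mean squared distance satisfies $\mathbb E|G_0-G_1|^2\le2\,\mathrm{KL}(\nu\|\mu)$ [14, 15]. This also bounds the squared distance between the means. For $s\in[0,1]$, the law of $(1-s)G_0+sG_1$ has relative entropy at most $(1-s)\mathrm{KL}(\nu\|\mu)$ with respect to $\mu$ [16].

**(F3)** A log-concave real random variable $\zeta\not\equiv0$ satisfies $\mathbb E\exp\big(|\zeta|/(C_0\mathbb E|\zeta|)\big)\le2$ [17]. Hence, by Hölder's inequality, $\mathbb E|\zeta|\le C(\mathbb E|\zeta|^{1/2})^2$.

**(F4)** Let $\mu$ have density proportional to $e^{-\Psi}$, where $\Psi$ is smooth with bounded Hessian $\nabla^2\Psi\succeq I$. For smooth Lipschitz $\varphi$,
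$$\operatorname{Var}_\mu\varphi=\sup_u\ \mathbb E_\mu\big[2\langle\nabla\varphi,u\rangle-\|\nabla u\|_F^2-u^\top\nabla^2\Psi\,u\big],$$
where $u$ ranges over smooth, compactly supported vector fields. This is the variational form of the Helffer–Sjöstrand identity [18].

**(F5)** If $Z$ is Gaussian in $\mathbb R^p$ with all variances at least $\sigma^2$, then for $t>0$ we have $\Pr[Z\le x+t\mathbf 1]-\Pr[Z\le x]\le(t/\sigma)(\sqrt{2\log p}+2)$. This is Nazarov's inequality [19].

## 3 NEAR-OPTIMAL BAYESIAN MANIPULATION

### 3.1 THE MODEL

Following [1], a coalition of $c\ge1$ manipulators wants alternative $d$ to win, and ties are broken against $d$. The other $p=m-1$ alternatives are the *rivals*. The $n$ sincere votes are drawn from a distribution $P$ that the coalition can sample.

We say that the voters are *independent* if $P=P_1\times\dots\times P_n$. The factors are arbitrary and may differ. This covers impartial culture, Mallows and Plackett–Luce models, mixtures in which each voter draws her own type, and posteriors obtained from such models by observing parts of individual rankings.

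The *margin* $S_j$ is the sincere score of rival $j$ minus that of $d$. With independent voters, $S$ is a sum of $n$ independent vectors in $[-1,1]^p$. The *lead* $y_j$ is the score that the coalition gives to $d$ minus the score it gives to $j$. A strategy succeeds exactly when $S<y$. Let $\mathrm{OPT}_c$ be the largest success probability attainable with $c$ votes. We may assume that every manipulator ranks $d$ first.

### 3.2 MAIN RESULTS

**Theorem 1.** *Suppose the voters are independent. There is a randomized algorithm that takes a rational score vector $\alpha$, a coalition size $c$, a parameter $\varepsilon\in(0,1/2)$ and samples from $P$, and outputs*
$$c+O\big(\rho\log^4(nm/\varepsilon)\big)$$
*votes. It runs in time polynomial in $n,m,c,1/\varepsilon$ and the bit length of $\alpha$. If $\mathrm{OPT}_c\ge\varepsilon$, then with probability at least $1-\varepsilon$ it outputs votes whose success probability is at least $\min\{\mathrm{OPT}_c,1-\varepsilon\}$.*

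The key is that, after a small shift, the success probability of every strategy is controlled by the first two moments of $S$.

**Theorem 2.** *Let $S$ be a sum of $n$ independent random vectors in $[-1,1]^p$, and let $Z$ be Gaussian with the same mean and covariance. For $\varepsilon\in(0,1/2)$, put $\lambda=C\log^4(np/\varepsilon)$. Then for all $y\in\mathbb R^p$,*
$$\Pr[Z\le y-\lambda\mathbf 1]-\varepsilon\ \le\ \Pr[S\le y]\ \le\ \Pr[Z\le y+\lambda\mathbf 1]+\varepsilon .$$

No coupling of $S$ and $Z$ is this accurate. If the summands are the columns of an $n\times n$ Hadamard matrix with random signs, every coupling has $\|S-Z\|_\infty=\Omega(\sqrt n)$ with high probability.

Our last result shows that Thm. 1 needs both independence and additional votes. It assumes the Small Set Expansion Hypothesis (SSEH) [20].

**Theorem 3.** *Assume SSEH, consider the Borda rule, and fix $\beta\in(0,1)$ and $K\in\mathbb N$.*

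*(a) For some constant $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_c\ge\varepsilon$ from $\mathrm{OPT}_{\lfloor(2-\beta)c\rfloor}\le\varepsilon/2$ when $P$ is uniform over a given list of profiles.*

*(b) For some constant $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_c\ge\varepsilon$ from $\mathrm{OPT}_{c+K}\le\varepsilon/2$ for independent voters with explicitly listed distributions.*

*(c) The exponent $4$ in Thm. 1 cannot be replaced by $1-\beta$, unless NP has randomized quasi-polynomial-time algorithms.*

The factor 2 in part (a) is tight. Two Borda votes that put $d$ first and the rivals in opposite orders give a lead of $m$ points over every rival, while one vote gives at most $m-1$. Fig. 1 summarizes the results for Borda.

| Beliefs about the sincere votes | Votes that suffice | Votes that do not suffice |
|---|---|---|
| Complete information | $c+1$ [4] | $c$ [2, 3] |
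| Independent voters | $c+O(\log^4(nm/\varepsilon))$ | $c+O(\log^{1-\beta}(nm/\varepsilon))$ |
| Arbitrary distribution | $2c$ | $(2-\beta)c$ |

**Fig. 1:** Votes that an efficient algorithm needs to match $c$ optimal Borda manipulators. The last column is conditional on the stated complexity assumptions.

## 4 A GAUSSIAN MODEL OF THE SCORES

We now prove Thm. 2. We smooth the indicator of an orthant and gradually deform $S$ into $Z$. The logistic smoothing, the interpolation, and Lemma 5 below all have counterparts in [10, 11, 12]. The new ingredient is Lemma 4. It bounds the error caused by each face of the orthant *relative to the mass of that face*. Moving the faces outward gains probability in proportion to the same masses, so a slow outward motion cancels the error.

### 4.1 THE VARIANCE LOST BY CONDITIONING

Intuitively, conditioning a Gaussian on a polytope with $N$ faces and measure $a$ should remove only $\mathrm{polylog}(N/a)$ total variance, in any dimension. We need a smoothed version of this statement.

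**Lemma 4.** *Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^p$ whose gradients $b_k$ have length at most $B$, where $B\ge1$. Suppose $W=\log\sum_ke^{\ell_k}$ is nonnegative. Let $a=\int e^{-W}d\gamma$, and let $\mu=a^{-1}e^{-W}\gamma$ have mean $\bar g$ and covariance $\Gamma$. Then*
$$|\bar g|^2+\operatorname{tr}(I-\Gamma)\le C\log^3(eNB/a).$$

The trace measures how far a typical point lies from a typical face. We compute this distance a second time after revealing the point up to noise of size $s$, a device from stochastic localization [21]. An exact identity shows that the distance shrinks like $s^2$, up to a logarithmic term. A transport argument shows that it shrinks no faster than $s$, up to a logarithmic factor. Both can hold only if it was small to begin with.

*Proof.* Put $L=\log(eNB/a)\ge1$ and $D=\operatorname{tr}(I-\Gamma)$. Let $G\sim\mu$. Since $0\le\mathrm{KL}(\mu\|\gamma)=\log(1/a)-\mathbb EW(G)$ and $W\ge0$, both $\mathbb EW(G)$ and $\mathrm{KL}(\mu\|\gamma)$ are at most $\log(1/a)$. By (F2), $|\bar g|^2\le2L$. It remains to bound $D$, which we may assume is positive.

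Given $G$, draw an index $\kappa$ with probabilities $w_k(G)=e^{\ell_k(G)-W(G)}$. Then $\mathbb E[b_\kappa\mid G]=\nabla W(G)$, and
$$\mathbb E|\ell_\kappa(G)|\le\mathbb EW(G)+\mathbb E\log(1/w_\kappa(G))\le\log(N/a)\le L.\tag{1}$$
Let $u_k=\Pr[\kappa=k]$. Let $\mu_k$ be the law of $G$ given $\kappa=k$, and let $\bar g_k$ be its mean. Its density with respect to $\mu$ is at most $1/u_k$, so $\mathrm{KL}(\mu_k\|\mu)\le\log(1/u_k)$. Integration by parts gives $\mathbb E\nabla W(G)=-\bar g$ and
$$D=\mathbb E\langle G-\bar g,\nabla W(G)\rangle=\sum_ku_k\langle b_k,\bar g_k-\bar g\rangle.\tag{2}$$
In particular, $\mathbb E\langle G,\nabla W(G)\rangle=D-|\bar g|^2\le D$.

*Step 1: a noisy observation.* Fix $s\in(0,1)$. Let $Y=\sqrt{1-s^2}\,G+s\xi$, where $\xi\sim\gamma$ is independent of $(G,\kappa)$. Put $\gamma_y=N(\sqrt{1-s^2}\,y,s^2I)$. The law $\nu_y$ of $G$ given $Y=y$ is proportional to $e^{-W}\gamma_y$, and is therefore log-concave. Draw $G'\sim\nu_Y$ independently of $(G,\kappa)$ given $Y$. Then $G'\sim\mu$.

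Write the mean of $\nu_Y$ as $\sqrt{1-s^2}\,Y+\Delta$. Integration by parts gives $\mathbb E[\nabla W(G)\mid Y]=-\Delta/s^2$. By (F2), rescaled, and the chain rule,
$$\mathbb E|\Delta|^2/s^2\le2\,\mathbb E\,\mathrm{KL}(\nu_Y\|\gamma_Y)\le2\,\mathrm{KL}(\mu\|\gamma)\le2L.$$
Since $G-\sqrt{1-s^2}\,Y=s^2G-s\sqrt{1-s^2}\,\xi$, we obtain
$$\begin{aligned}\mathbb E[\ell_\kappa(G)-\ell_\kappa(G')]&=\mathbb E\big\langle\nabla W(G),\,G-\sqrt{1-s^2}\,Y-\Delta\big\rangle\\&=s^2\,\mathbb E\langle\nabla W(G),G\rangle+\mathbb E|\Delta|^2/s^2\ \le\ s^2D+2L.\end{aligned}$$
Also $|\ell_k|\le2W-\ell_k$, because $W\ge\max\{\ell_k,0\}$. Together with (1), this gives $\mathbb E|\ell_\kappa(G')|\le s^2D+5L$. Define
$$r_k(y)=\int|\ell_k|\,d\nu_y,\qquad R_k=\mathbb E[r_k(Y)\mid\kappa=k],\qquad e_k=\int|\ell_k|\,d\mu_k.$$
We have shown that
$$\sum_ku_kR_k\le s^2D+5L,\qquad\sum_ku_ke_k\le L.\tag{3}$$

*Step 2: transport.* We claim that if $u_k\ge e^{-2L}$, then
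$$s\,\mathbb E|\ell_k(G)|\le C(LR_k+e_k).\tag{4}$$
We may assume $\ell_k\not\equiv0$, so that $r_k>0$. Couple $G_0\sim\mu_k$ and $G_1\sim\mu$ as in (F2), so that $\mathbb E|G_0-G_1|^2\le4L$. With fresh noise $\xi$, let
$$G_s=(1-s)G_0+sG_1,\qquad Y_0=\sqrt{1-s^2}\,G_0+s\xi.$$
Given $G_s$, the law of $Y_0$ is a mixture of the Gaussians $\gamma_{G_0}$. Given $G=g$, the law of $Y$ is $\gamma_g$. The chain rule, convexity of relative entropy and (F2) therefore give
$$\mathrm{KL}\big(\mathrm{law}(G_s,Y_0)\,\big\|\,\mathrm{law}(G,Y)\big)\le2L+\frac{\mathbb E|G_s-G_0|^2}{2s^2}\le4L.$$
Applying (F3) conditionally on $Y$ shows that $\mathbb E\exp\big(|\ell_k(G)|/(C_0r_k(Y))\big)\le2$. The entropy inequality then yields
$$\mathbb E\big[|\ell_k(G_s)|/r_k(Y_0)\big]\le5C_0L.$$
Since $\mathbb Er_k(Y_0)=R_k$, Cauchy–Schwarz gives $\mathbb E|\ell_k(G_s)|^{1/2}\le(5C_0LR_k)^{1/2}$. As $\ell_k$ is affine, $s|\ell_k(G_1)|\le|\ell_k(G_s)|+|\ell_k(G_0)|$. Hence
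$$\sqrt s\ \mathbb E|\ell_k(G_1)|^{1/2}\le(5C_0LR_k)^{1/2}+e_k^{1/2}.$$
Squaring and using (F3) proves (4).

*Step 3: combining the bounds.* If $u_k<e^{-2L}$, then by (F2) the $k$th term of (2) is at most
$$u_kB\sqrt{2\log(1/u_k)}\le B\sqrt{u_k}\le1/N.$$
Every other term is at most $u_k(e_k+\mathbb E|\ell_k(G)|)$. Summing and applying (3) and (4), we get
$$D\le C_1\big(LsD+L^2/s\big)$$
for an absolute constant $C_1\ge1$. The choice $s=1/(2C_1L)$ gives $D\le4C_1^2L^3$. □

### 4.2 SMOOTHING THE WINNING EVENT

Define
$$f(x)=\Big(1+\sum_{j=1}^pe^{x_j}\Big)^{-1},\qquad f_j(x)=-\partial_jf(x)=e^{x_j}f(x)^2.$$
The function $f$ is decreasing and log-concave. Direct differentiation gives $\sum_jf_j\le1$ and $|\partial_v^2f|\le\|v\|_\infty^2$. For $L>0$,
$$\mathbb 1[x\le0]\le f(x-L\mathbf 1)+pe^{-L},\qquad f(x)\le\mathbb 1[x\le L\mathbf 1]+e^{-L}.\tag{5}$$
With the convention $x_0=0$, we have $f_j=e^{-W_j}$, where
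$$W_j(x)=\log\sum_{l,l'=0}^p\exp(x_l+x_{l'}-x_j)\ \ge0.\tag{6}$$
Each exponent is a linear form whose coefficients have $\ell_1$-norm at most 3.

Fix a symmetric $p\times p$ matrix $A$, and let $\xi\sim\gamma$. Put $F(x)=\mathbb Ef(x+A\xi)$, $F_j=-\partial_jF$ and $U_j=-\log F_j$. By (F1), $U_j$ is convex. Let $\mu_{j,x}$ be the probability measure proportional to $f_j(x+Ag)\,\gamma(dg)$, and define
$$J_v(x)=\sum_jF_j(x)\big[(\partial_vU_j(x))^2+\partial_v^2U_j(x)\big].$$
The next lemma is essentially Lemma 4.1 of He and Cheng [12]. Lopes and Masini [10] use the same variational idea. We include the short proof.

**Lemma 5.** *If $\|h\|_\infty\le2$, then $|\partial_v^2F(x+h)-\partial_v^2F(x)|\le CJ_v(x)$ for all $x$ and $v$.*

*Proof.* Below, expectations are over $g\sim\mu_{j,x}$, and derivatives of $W_j$ are evaluated at $x+Ag$. Differentiation gives $\partial_v^2U_j(x)=\mathbb E\,\partial_v^2W_j-\operatorname{Var}(\partial_vW_j)$. By (F4),
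$$\partial_v^2U_j(x)=\inf_u\ \mathbb E\big[(v-Au)^\top\nabla^2W_j\,(v-Au)+|u|^2+\|\nabla u\|_F^2\big].\tag{7}$$

Replace $x$ by $x+h$. Each exponent in (6) changes by at most 6. So the density of $\mu_{j,x}$ changes by a factor of at most $e^{12}$, and so does each term of (6) divided by the sum of the terms. The Hessian $\nabla^2W_j$ is the covariance of the coefficient vectors under these normalized weights, so it also grows by a factor of at most $e^{12}$. The integrand in (7) is nonnegative. Hence
$$\nabla^2U_j(x+h)\preceq e^{24}\,\nabla^2U_j(x).$$

We also have $\partial_h^2U_j\le36$ everywhere. Applying Cauchy–Schwarz to $\nabla^2U_j$ along the segment from $x$ to $x+h$ gives
$$|\partial_vU_j(x+h)-\partial_vU_j(x)|\le C\big(\partial_v^2U_j(x)\big)^{1/2}.$$
Since $F_j(x+h)\le e^6F_j(x)$, it follows that $J_v(x+h)\le CJ_v(x)$ whenever $\|h\|_\infty\le2$. Finally, $|\partial_h\partial_v^2F|\le2\sum_j|\partial_v^2F_j|\le2J_v$. Integrating along the segment completes the proof. □

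### 4.3 INTERPOLATION WITH MOVING FACES

*Proof of Thm. 2.* After centering and halving, we may assume that $S=\sum_iX_i$ with $\mathbb EX_i=0$ and $\|X_i\|_\infty\le1$. It suffices to obtain error $C\varepsilon$ and then rescale $\varepsilon$. Let $\Sigma=\operatorname{Cov}S$ and $L=\log(3np/\varepsilon)$. Take $Z$ independent of $S$, and define
$$H(t,z)=\mathbb Ef\big(\sqrt{1-t}\,S+\sqrt t\,Z-y-z\mathbf 1\big).$$

Fix $t\in(0,1)$, and use Sec. 4.2 with $A=(t\Sigma)^{1/2}$. Put $r=\sqrt{1-t}$ and $V=rS-y-z\mathbf 1$. Then $\partial_zH=\mathbb E\sum_jF_j(V)$, and Gaussian integration by parts gives
$$2\,\partial_tH=\mathbb E\operatorname{tr}\big(\Sigma\nabla^2F(V)\big)-r^{-1}\sum_i\mathbb E\langle X_i,\nabla F(V)\rangle.$$
Let $X_i'$ be an independent copy of $X_i$. The first term equals $\sum_i\mathbb E\,\partial^2_{X_i'}F(V)$. In the second, exchange $X_i$ with $X_i'$ and subtract $\mathbb E\langle X_i',\nabla F(V-rX_i)\rangle=0$. This gives
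$$r^{-1}\,\mathbb E\langle X_i,\nabla F(V)\rangle=\int_0^1\mathbb E\,\partial^2_{X_i'}F(V-rX_i+\theta rX_i')\,d\theta.$$
By Lemma 5,
$$|\partial_tH|\le C\sum_i\mathbb EJ_{X_i'}(V).\tag{8}$$

To bound this sum, translate the Gaussian measure to obtain
$$U_j(x+Aw)=U_j(x)+\tfrac12|w|^2-\log\int e^{\langle g,w\rangle}\mu_{j,x}(dg).$$
Thus $A\nabla U_j=-\bar g_j$ and $A\nabla^2U_jA=I-\Gamma_j$, where $\bar g_j$ and $\Gamma_j$ are the mean and covariance of $\mu_{j,x}$. By (6), Lemma 4 applies to $\mu_{j,x}$ with $N=(p+1)^2$, $B=3\sqrt n$ and $a=F_j(x)$. Hence
$$\sum_i\mathbb EJ_{X_i'}(x)=\frac1t\sum_jF_j(x)\big[|\bar g_j|^2+\operatorname{tr}(I-\Gamma_j)\big]\le\frac Ct\sum_jF_j(x)\Big(L+\log\frac1{F_j(x)}\Big)^3.$$
A summand with $F_j\ge e^{-8L}$ is at most $CL^3F_j$. Any other summand is at most $CL^3\sqrt{F_j}\le CL^3e^{-4L}$. Since $X_i'$ is independent of $V$, (8) becomes
$$|\partial_tH|\le\frac{C_2L^3}{t}\big(\partial_zH+pe^{-4L}\big).\tag{9}$$

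Let $t_0=e^{-2L}$ and $\lambda_0=2C_2L^4$. By (9), the derivative of $H\big(t,z+C_2L^3\log(t/t_0)\big)$ is at least $-C_2L^3pe^{-4L}/t$. Likewise, the derivative of $H\big(t,z+C_2L^3\log(1/t)\big)$ is at most $C_2L^3pe^{-4L}/t$. Integrating over $[t_0,1]$ and using $\lambda_0pe^{-4L}\le C\varepsilon$, we get
$$H(t_0,z)\le H(1,z+\lambda_0)+C\varepsilon,\qquad H(1,z)\le H(t_0,z+\lambda_0)+C\varepsilon.$$
Since $f$ is 1-Lipschitz in the maximum norm,
$$|H(t_0,z)-H(0,z)|\le t_0n+p\sqrt{t_0n}\le\varepsilon.$$
Now (5) gives $\Pr[S\le y]\le\Pr[Z\le y+(\lambda_0+2L)\mathbf 1]+C\varepsilon$, and the same inequality with $S$ and $Z$ exchanged. Since $y$ is arbitrary, the theorem follows. □

## 5 A THREAT-BALANCING STRATEGY

A *fractional strategy* for $c$ manipulators is a nonnegative matrix $(x_{jk})$, indexed by rivals $j$ and positions $k\in\{2,\dots,m\}$, whose rows and columns all sum to $c$. Its leads are $y_j=\sum_kx_{jk}\omega_k$. Let $\Pi\subseteq[0,c]^p$ be the polytope of these lead vectors. The rounding method of Shmoys and Tardos [22] shows that fractional votes give little extra power.

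**Lemma 6.** *From a fractional strategy with leads $y$, one can compute in polynomial time $c$ votes with leads at least $y-\mathbf 1$.*

*Proof.* Sort the mass of each rival by increasing position and cut it into $c$ unit slots. This defines a fractional assignment of slots to positions in which each position receives mass $c$. By integrality of flows, there is an integral assignment within its support. The value $\omega_k$ assigned to slot $i+1$ is at least the average value in slot $i$. So each rival loses at most the average value in its last slot, which is at most 1. The resulting $c$-regular bipartite multigraph of rivals and positions splits into $c$ perfect matchings, which are the votes (cf. [1, Lemma 3]). □

It remains to find a good fractional strategy. The following guarantee is the head-start form of Thm. 1, and it does not involve $\rho$.

**Proposition 7.** *In the setting of Thm. 1, suppose $\mathrm{OPT}_c\ge\varepsilon$. In polynomial time and with probability at least $1-\varepsilon$, one can find a fractional strategy for $c$ manipulators whose leads satisfy*
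$$\Pr[S\le y+\lambda\mathbf 1]\ge\min\{\mathrm{OPT}_c,1-\varepsilon\},\qquad\text{where }\lambda=O(\log^4(nm/\varepsilon)).$$

*Proof.* Let $Z$ be as in Thm. 2, and put $\Phi(y)=\mathbb Ef(Z-y)$. This function is increasing and, by (F1), log-concave. Set $T=\lceil8mn/\varepsilon\rceil$ and $\delta=\varepsilon^2/(16T)$. By Thm. 2 and (5), there is an explicit $\Lambda=O(\log^4(nm/\varepsilon))$ such that for all $y$,
$$\Pr[S\le y]\le\Phi(y+\Lambda\mathbf 1)+\delta,\qquad\Phi(y)\le\Pr[S\le y+\Lambda\mathbf 1]+\delta.\tag{10}$$
Write $\Phi_t(y)=\Phi(y+(\Lambda+t)\mathbf 1)$ and $\Phi_t^*=\max_\Pi\Phi_t$. For $t\ge0$, (10) gives $\Phi_t^*\ge\mathrm{OPT}_c-\delta\ge e^2\delta$.

Since $\mathbb E\|Z\|_\infty\le mn$, we have $\|Z\|_\infty\le T/2$ with probability at least $1-\varepsilon/4$. Also $pe^{-T/2}\le\varepsilon/4$. So by (5),
$$\Phi_T(y)\ge1-\varepsilon/2\qquad\text{for all }y\in\Pi.\tag{11}$$

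Call $\partial_j\Phi_t(y)$ the *threat* of rival $j$. It is a smoothed probability that $j$ and $d$ are tied for first place. The algorithm is a Frank–Wolfe iteration [23]. It starts with any fractional strategy, and in each stage $t=T,T-1,\dots,0$ it repeats these steps.

1. Compute an estimate $\pi$ of the threats with $\|\pi-\nabla\Phi_t(y)\|_1\le\delta^2/(2c)$.
2. Let $y'$ be the leads obtained when all manipulators rank $d$ first and then the rivals in increasing order of $\pi$. This maximizes $\langle\pi,\cdot\rangle$ over $\Pi$.
3. If $\langle\pi,y'-y\rangle\le\delta^2$, end the stage. Otherwise replace $y$ by $y+\theta(y'-y)$, where $\theta=\delta^2/(2c^2)$, and update the matrix accordingly.

*Running time.* We have $|\partial_v^2\Phi_t|\le\|v\|_\infty^2$. So each update increases $\Phi_t$ by at least $\theta\delta^2/2-\theta^2c^2/2=\delta^4/(8c^2)$, and the number of steps is polynomial.

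For step 1, compute the empirical mean $\hat b$ and covariance $\hat\Sigma$ of $S$. Couple $Z=\mathbb ES+\Sigma^{1/2}\xi$ with $\hat Z=\hat b+\hat\Sigma^{1/2}\xi$. Then
$$\mathbb E\|Z-\hat Z\|_\infty\le\|\mathbb ES-\hat b\|_\infty+\sqrt p\,\|\Sigma-\hat\Sigma\|_{\rm op}^{1/2}.$$
The map $(f_1,\dots,f_p)$ is bounded and 3-Lipschitz from $\ell_\infty$ to $\ell_1$. We average it over fresh draws of $\hat Z-y-(\Lambda+t)\mathbf 1$. By Hoeffding's inequality, polynomially many profiles and draws make every estimate accurate, with total failure probability at most $\varepsilon$. Inverse-polynomial numerical precision suffices.

*Correctness.* Suppose $\Phi_t(y)\ge\delta$ at the start of stage $t$. For $t=T$ this holds by (11). At the end of the stage, $\langle\nabla\Phi_t(y),y^*-y\rangle\le2\delta^2$ for all $y^*\in\Pi$. Concavity of $\log\Phi_t$ then gives
$$\Phi_t(y)\ge e^{-2\delta}\Phi_t^*\ge e\delta.$$
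Since $\Phi_{t-1}\ge\Phi_t/e$, the hypothesis holds for the next stage. Hence the output satisfies $\Phi_0(y)\ge\mathrm{OPT}_c-3\delta$.

One more point of head start recovers this loss. Put $q=\min\{\mathrm{OPT}_c,1-\varepsilon\}$ and $a=q-3\delta\in[\varepsilon/2,1-\varepsilon]$. By log-concavity and (11),
$$\Phi_1(y)\ge a\Big(\frac{1-\varepsilon/2}{a}\Big)^{1/T}\ge a\Big(1+\frac{\varepsilon}{2T}\Big)\ge q+\delta.$$
By (10), the claim holds with $\lambda=2\Lambda+1$. □

*Proof of Thm. 1.* Take the strategy of Prop. 7 and let $K=\lceil\rho(\lambda+2)\rceil$. Adding $K/p$ to every matrix entry gives a fractional strategy for $c+K$ manipulators with leads $y+(K/\rho)\mathbf 1$. After rounding by Lemma 6, the leads strictly exceed $y+\lambda\mathbf 1$. □

At a maximizer of $\Phi_0$, first-order optimality shows that no ballot in use gives a more threatening rival more points than a less threatening one. The coalition therefore shares its low scores only among rivals whose threats it has equalized. If the first two moments of $S$ are symmetric in the rivals, equal leads maximize $\Phi_0$, which is the balanced strategy of [1] in fractional form.

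When all margins are uncertain, no additional voters are needed. The next statement can also be derived from the limit theorems of [11, 12].

**Corollary 8.** *Suppose the voters are independent and $\operatorname{Var}S_j\ge\sigma^2>0$ for all $j$. For every scoring rule, one can find in randomized polynomial time $c$ votes with success probability at least $\mathrm{OPT}_c-O(\log^{9/2}(nm)/\sigma)$.*

*Proof.* Take $\varepsilon=1/(3n)$, which is at most $1/\sigma$. We may assume $\mathrm{OPT}_c\ge\varepsilon$. Round the strategy of Prop. 7. The resulting votes succeed whenever $S\le y-2\cdot\mathbf 1$. By Thm. 2 and (F5), the probability of this event differs from $\Pr[S\le y+\lambda\mathbf 1]$ by $O(\log^{9/2}(nm)/\sigma)$. □

## 6 LIMITS OF EFFICIENT MANIPULATION

We now prove Thm. 3, using the integer Borda scores $m-1,\dots,0$. Fix $\delta_0=2^{-60}$. The *density* of a subset is its fraction of the ground set. Consider sets $U$ and $R$ of size $N$, with a subset $E_u\subseteq R$ for each $u\in U$. Under SSEH, Manurangsi [24, Lemma 9] shows that the following cases are NP-hard to distinguish. (Take $E_u$ to be the non-neighbors of $u$ in his bipartite graph.)

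- **YES:** There are $U_0\subseteq U$ of density at least $1/2-\delta_0$ and $R_0\subseteq R$ of density at most $1/2+\delta_0$ such that $E_u\subseteq R_0$ for all $u\in U_0$.
- **NO:** Every subset of $R$ of density at least $\delta_0$ meets $E_u$ for all but a $\delta_0$ fraction of $u$.

Our elections have $M=N^k$ *main rivals*, indexed by $j\in R^k$, and a uniformly random scenario $u\in U^k$. Define
$$h(j,u)=|\{i:j_i\in E_{u_i}\}|.$$
In the YES case, let $t_j=|\{i:j_i\in R_0\}|$. With probability at least $3^{-k}$ we have $u\in U_0^k$, and then $h(j,u)\le t_j$ for all $j$. The coalition thus knows in advance which rivals will be dangerous. In the NO case, every sizable set of rivals is likely to contain a dangerous one.

**Lemma 9.** *In the NO case, let $Q\subseteq R^k$ have density at least $2^{-k}$. With probability at least $1-4^{-k}$ over $u$, some $j\in Q$ has $h(j,u)\ge0.9k$.*

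*Proof.* Reveal $u_1,\dots,u_k$ in order, choosing $j_i$ after seeing $u_i$. Let $\eta_i$ be the density of $Q$ among tuples that begin with $j_1,\dots,j_i$. At step $i$, let $Q_i\subseteq R$ be the nonempty set of choices that give $\eta_i\ge\eta_{i-1}/2$.

If $Q_i$ has density less than $\delta_0$, then by averaging some choice gives $\eta_i\ge\eta_{i-1}/(2\delta_0)$. Take it, and call the step a *jump*. Otherwise choose $j_i\in Q_i\cap E_{u_i}$ if possible. If this is impossible, choose any $j_i\in Q_i$ and call the step a *miss*.

The densities stay positive, so $j\in Q$. If there are $b$ jumps, then $1=\eta_k\ge2^{-2k}\delta_0^{-b}$, so $b\le k/30$. Each step is a miss with conditional probability at most $\delta_0$. Hence $k/20$ or more misses occur with probability at most $2^k\delta_0^{k/20}=4^{-k}$. Every step that is neither a jump nor a miss contributes to $h(j,u)$. □

We also use a standard way of prescribing margins (cf. [2]). Designate one rival as a *sink*. Take a ranking with the sink directly above an alternative $x$, together with its reverse, and swap the sink and $x$ in the first ranking. Relative to all other alternatives, this pair of votes moves one point from the sink to $x$. Given integers $s_j$ with $|s_j|\le H$, use $H$ such pairs for $d$ and $H+s_j$ pairs for each rival $j$ other than the sink. These $O(mH)$ votes give rival $j$ margin $s_j$ and give the sink margin at most $-H$.

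*Proof of Thm. 3.* **(a)** Let $\eta=\beta/8$, and fix $k\ge8$ with $e^{-k/5}\le\eta$. We may assume $M\ge24/\beta$. The alternatives are $d$, the main rivals and a sink. Set $c=M$. In the profile for scenario $u$, rival $j$ has margin $\Theta=\lfloor(1-\eta)cM\rfloor$ if $h(j,u)\ge0.9k$, and margin 0 otherwise.

In the YES case, Hoeffding's inequality shows that at most $\eta M$ rivals have $t_j\ge0.9k$. The manipulators rank these rivals last, which gives a lead greater than $\Theta$ over each of them. They succeed whenever $u\in U_0^k$, so $\mathrm{OPT}_c\ge3^{-k}$.

In the NO case, take any strategy with at most $(2-\beta)c$ votes. Its average lead over the main rivals is at most $(2-\beta)c(M+3)/2$. By Markov's inequality, the fraction of these leads that exceed $\Theta$ is at most
$$\frac{(1-\beta/2)(1+3/M)}{1-\eta}\le1-\frac\beta4.$$
The remaining main rivals have density at least $\beta/4\ge2^{-k}$. By Lemma 9, the strategy succeeds with probability at most $4^{-k}$. Take $\varepsilon=3^{-k}$.

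**(b)** Let $k\ge8$. The alternatives are $d$, the main rivals and $20M$ dummies, one of which is the sink. The average lead that one vote gives over the main rivals is at most $\bar y=20M+(M+1)/2\le21M$. Set $c=40k$.

Deterministic voters give every main rival margin $c\bar y-12kM$, and every dummy margin at most $-km$. There are also $k$ independent random voters. Voter $i$ draws $u_i\in U$ uniformly. She ranks the main rivals with $j_i\in E_{u_i}$ first, then the dummies, then the other main rivals, and $d$ last. No dummy can beat or tie $d$, and each main rival satisfies
$$0\le S_j-\big(c\bar y-12kM+20M\,h(j,u)\big)\le kM.\tag{12}$$

In the YES case, let $\theta<0.55$ be the density of $R_0$. For each $i$, use 20 pairs of manipulators. Both members of a pair rank $d$ first, then the dummies, then the block $\{j:j_i\notin R_0\}$, then the block $\{j:j_i\in R_0\}$. They use opposite orders within each block. Such a pair contributes $2\bar y+M(\mathbb 1[j_i\in R_0]-\theta)$ to $y_j$. Hence
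$$y_j=c\bar y+20M(t_j-\theta k)>c\bar y+20Mt_j-11kM.$$
By (12), the coalition succeeds whenever $u\in U_0^k$. So $\mathrm{OPT}_c\ge3^{-k}$.

In the NO case, take any strategy with at most $c+k/10$ votes. Its average lead over the main rivals is at most $c\bar y+2.1kM$, and $c\bar y\le840kM$. By Markov's inequality, the set
$$Q=\{j:y_j\le c\bar y+6kM\}$$
has density at least $3.9/846>2^{-8}\ge2^{-k}$. By (12), any $j\in Q$ with $h(j,u)\ge0.9k$ has $S_j\ge y_j$. By Lemma 9, the strategy succeeds with probability at most $4^{-k}$. Take $k=10K+8$ and $\varepsilon=3^{-k}$.

**(c)** Use the construction of (b) with $k=\lceil(\log N)^{1/\beta}\rceil$ and $\varepsilon=3^{-k}$. Its size is quasi-polynomial in $N$, and $\log(nm/\varepsilon)=O(k^{1+\beta})$. An algorithm with exponent $1-\beta$ would use $O(k^{1-\beta^2})$ additional votes, which is less than $k/10$ for large $N$. Run it, and compute the success probability of its output by enumerating $U^k$. In the YES case, this is at least $3^{-k}$ with probability at least $1-\varepsilon$. In the NO case, it is always at most $4^{-k}$. □

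## 7 CONCLUDING REMARKS

For Borda and similar rules, uncertainty about independent voters adds almost no computational protection. A coalition that knows two moments of the scores, and recruits polylogarithmically many additional members, can match an optimal Bayesian strategy. Correlation changes this. Under SSEH, the problem of manipulating an arbitrary collection of Borda profiles, raised in [1], has approximation threshold exactly 2 in the coalition size.

Several questions remain. Our constants are large, and the best exponent in Thm. 1 is only located between 1 and 4. For veto-like rules, where $\rho$ is large, the head start in Prop. 7 is expensive to convert into votes, and we do not know whether that cost is necessary. It would also be valuable to treat structured correlation, such as urn models, and rules such as Copeland and STV, whose winning regions are not orthants.
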